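\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rms}{rms}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\poly}{poly}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Quantum query complexity of cross-validation beyond ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
$K$-fold cross-validation is the usual way to select the regularization hyperparameter $\alpha$ of a linear model. Its quantum version was designed for ridge regression (RR). In this paper, we study it for other convex losses. The data form an $N\times M$ matrix with entries in $[-1,1]$, the folds are prescribed, and we count worst-case queries to the entries as a function of $\kappa=\sqrt{NM/\alpha}$. We find the exact exponent of $\kappa$ for estimating the cross-validation error within $\epsilon$ in two regimes. (1) With $K\ge6\kappa^2/\epsilon$ folds, and in the limit of small constant $\epsilon$, every nontrivial smooth or Lipschitz loss that is not quadratic has quantum exponent $3$ and classical exponent $4$. This includes logistic regression and support vector machines, whereas RR needs only $\tilde O(\kappa)$ quantum queries. (2) With a fixed number of folds and a fixed small $\epsilon$, the hinge, absolute and quantile losses have quantum exponent $7$ and classical exponent $10$. The lower bounds in (2) hold for all $K$ up to a constant times $\kappa^2$, and even for choosing the better of two values of $\alpha$. In both regimes the worst-case quantum speedup is polynomial but less than quadratic.
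\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Many algorithms in quantum machine learning descend from the linear systems algorithm of Harrow, Hassidim and Lloyd \cite{HHL}. They keep a model in the amplitudes of a quantum state and extract a few numbers from it, so that the model is never written down. Model selection seems well suited to this approach, because its output is one number for each candidate model.

Regularized linear models are a basic case. Given data points $(\x_i,y_i)_{i=1}^N$ with $\x_i\in\R^M$, one minimizes the total loss of the predictions $\x_i^T\w$ plus a penalty $\alpha\norm{\w}^2/2$. The squared loss gives ridge regression (RR). Other losses give logistic regression, the support vector machine (SVM), and robust and quantile regression. The hyperparameter $\alpha$ is commonly selected by $K$-fold cross-validation, in which each of $K$ parts of the data is predicted by a model trained on the others.

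Yu, Gao and Wen \cite{YGW} introduced quantum $K$-fold cross-validation for RR on dense matrices with bounded entries. For $\alpha$ of order at least $NM/\kappa^2$ and $K=\Omega(\kappa^2)$, their running time is polynomial in $\kappa$ and polylogarithmic in the dimensions. They closed by proposing to apply the method to other learners. The least squares case has since been studied in depth. Block-encodings reduce the cost of RR to nearly linear in $\kappa$ \cite{GSLW,CMP}, and other rules for choosing $\alpha$ have quantum versions \cite{SX}. Classical sampling algorithms also avoid a polynomial dependence on the dimensions \cite{Tang,BT}, and Chakrabarti et al. \cite{CHKO} proved that the remaining gap is quartic for sampling from the RR solution. For other losses, there are quadratic speedups in the dimensions \cite{LCW,LJ}, with a matching $\Omega(\sqrt N+\sqrt M)$ bound for margin classification \cite{LCW}. The larger lower bounds of \cite{CdW} for norm-constrained RR and of \cite{CGdW} for eigenvectors require a whole vector as output. They do not apply to a single number such as a cross-validation error.

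In this paper, we answer the question of \cite{YGW} with matching upper and lower bounds in the two regimes of Table~\ref{tab}. With many folds, all nontrivial smooth or Lipschitz convex losses that are not quadratic have the same exponents, however close to quadratic they are. With few folds, the SVM is much harder. At a fixed small accuracy, its ten-fold cross-validation takes $\kappa^{7\pm o(1)}$ quantum queries, although its optimal training objective can be estimated with $\kappa^{3+o(1)}$. The exponent falls from at least $7$ to at most $3$ while $K$ changes by a constant factor near $\kappa^2$. The threshold $K=\Omega(\kappa^2)$ assumed in \cite{YGW} is therefore a real transition for the SVM.

\begin{table}[h]
\centering
\caption{Worst-case exponents of $\kappa$ for the cross-validation error. The first row is the limit of small constant $\epsilon$. The second holds for every sufficiently small fixed $\epsilon$.}
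\label{tab}
\begin{tabular}{llccl}
\hline
Loss & Folds & Quantum & Classical & Theorems\\
\hline
Nontrivial, non-quadratic, smooth or Lipschitz & $K\ge6\kappa^2/\epsilon$ & 3 & 4 & \ref{th:upper}(a), \ref{th:many}\\
Hinge, absolute, quantile & fixed $K\ge2$ & 7 & 10 & \ref{th:upper}(b), \ref{th:few}\\
\hline
\end{tabular}
\end{table}

The algorithms rest on a recursive solver whose only quantum step is amplitude estimation \cite{BHMT}. It builds on the proximal point method \cite{Rock} and on recentred estimates of matrix-vector products \cite{CJST}. We also use sampled preconditioners \cite{PW} and multilevel Monte Carlo \cite{Giles}. For the lower bounds, we encode one bit in a random matrix so that the polynomial method \cite{BBCMW} shows it to be hidden, and then make the training problem itself decode it. The encoding combines parity sharing \cite{BIVW}, dense mixing as in Forrelation \cite{AA,Tal}, and slightly biased entries as in \cite{CdW}. The decoding uses the old idea that an energy with geometrically decreasing weights can imitate a feed-forward network \cite{XS}.

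Several caveats should be kept in mind. First, we count queries rather than gates, and treat entries as exact real numbers. Second, the bounds are for the worst case over dimensions and data, so they do not exclude larger speedups on special families. Third, the folds are consecutive blocks, as in \cite{YGW}. The lower bounds $7$ and $10$ use this and are not claimed for shuffled data. Finally, the exact few-fold exponents of smooth losses such as the logistic loss remain open.

\section{Review of regularized linear models and cross-validation}
\label{sec:review}

Let $\X=(\x_1,\dots,\x_N)^T\in[-1,1]^{N\times M}$. A \emph{loss} is a function $\ell(u,y)\ge0$ that is convex in $u\in\R$ and satisfies $\ell(0,y)\le1$. It is \emph{smooth} if its derivative $\ell'$ in $u$ is $1$-Lipschitz for every label, and \emph{Lipschitz} if it is itself $1$-Lipschitz for every label. We always assume one of the two. It is \emph{quadratic} if every $\ell(\cdot,y)$ is a polynomial of degree at most two. It is \emph{nontrivial} if some $\ell(\cdot,y)$ is not minimized at $0$; otherwise the fitted model is always zero. The fitting parameters are
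\begin{equation}
\w=\argmin_{\w}\sum_{i=1}^N\ell(\x_i^T\w,y_i)+\frac\alpha2\norm{\w}^2,\qquad \alpha=\frac{NM}{\kappa^2}.
\label{eq:fit}
\end{equation}
For $K$ dividing $N$, split the rows into consecutive blocks $S_1,\dots,S_K$ of equal size. Let $\w_l$ solve \eqref{eq:fit} with the terms of $S_l$ deleted and $\alpha$ unchanged. The cross-validation error is
\begin{equation}
E_K=\frac1N\sum_{l=1}^K\sum_{i\in S_l}\ell(\x_i^T\w_l,y_i).
\end{equation}
The case $K=N$ is leave-one-out cross-validation.

We write $\norm{\cdot}$ for the Euclidean and operator norms. On $\R^d$ we also use the normalized quantities $\langle u,v\rangle=u^Tv/d$ and $|v|=\norm v/\sqrt d$. For a random number or vector, $\rms(v)=(\Ex|v|^2)^{1/2}$. Scalar functions act on vectors entrywise, and $\tilde O$ hides powers of $\log(K\kappa/\epsilon)$, with no dependence on $K$ in bounds that do not contain $K$.

With $v=M\w/\kappa$, the objective \eqref{eq:fit} divided by $N$ is
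\begin{equation}
\frac1N\sum_{i=1}^N\ell(\kappa\langle\x_i,v\rangle,y_i)+\frac12|v|^2 .
\label{eq:norm}
\end{equation}
At the minimizer, call the first term $L(\kappa)$, the second $P(\kappa)$, and their sum $F(\kappa)\le1$. The optimality conditions are
\begin{equation}
g_i\in\partial\ell(\kappa\langle\x_i,v\rangle,y_i),\qquad v=-\kappa\X^Tg/N.
\label{eq:kkt}
\end{equation}
A nonnegative smooth loss satisfies $\ell'^2\le2\ell$, so $|g|^2+|v|^2\le2$ in the smooth case. In the Lipschitz case $|g|\le1$ and $|v|^2\le2$. The following facts are proved in appendix~\ref{app:basic}. Part (b) is the stability argument of \cite{BE}.

\begin{lemma}\label{lem:basic}
(a) $L$ is nonincreasing, and $F(\kappa)=F(0)-2\int_0^\kappa P(t)\,dt/t=\int_0^1L(\kappa\sqrt t)\,dt$.

(b) If $K\ge\kappa^2$, then $|E_K-L(\kappa)|\le3\kappa^2/K$.
\end{lemma}

For a Lipschitz loss we use the Moreau envelope $\ell_\mu(u,y)=\min_t\{\ell(t,y)+(t-u)^2/(2\mu)\}$. It is again a Lipschitz loss, its derivative is $(1/\mu)$-Lipschitz, and $0\le\ell-\ell_\mu\le\mu/2$. Replacing $\ell$ by $\ell_\mu$ thus changes $F$ by at most $\mu/2$. By strong convexity it moves $v$ by at most $\sqrt\mu$.

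\section{Quantum algorithm}

An algorithm knows $\ell,N,M,K$ and $\alpha$. It reads the data through the oracles
\[
O_\X:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|x_{ij}\rangle,\qquad O_{\mathbf y}:|i\rangle|0\rangle\mapsto|i\rangle|y_i\rangle
\]
and their inverses, or through their classical versions. It must succeed with probability at least $2/3$ on every input.

\begin{theorem}\label{th:upper}
Let $\kappa\ge1$ and $0<\epsilon\le1/2$, and fix $\gamma>0$.

(a) For every smooth or Lipschitz loss, $F(\kappa)$ and $L(\kappa)$ can be estimated within $\epsilon$ with $O(\kappa^{3+\gamma})\poly(1/\epsilon)$ quantum or $\tilde O(\kappa^4)\poly(1/\epsilon)$ classical queries. So can $E_K$, if $K\ge6\kappa^2/\epsilon$.

(b) For every Lipschitz loss and every $K\ge2$, $E_K$ can be estimated within $\epsilon$ with $\tilde O(K\kappa^7/\epsilon^4)$ quantum or $\tilde O(K\kappa^{10}/\epsilon^6)$ classical queries.
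\end{theorem}

Algorithm 1 below is a common subroutine. Algorithm 2 proves (a), and algorithm 3 proves (b). They use the following form of amplitude estimation, which is derived in appendix~\ref{app:est}.

\begin{lemma}\label{lem:ip}
Let $x$ be a row or column of a submatrix of $\X$, let $c$ be a known vector, and let $t\ge1$. Then $x^Tc$ can be estimated with rms error $\norm c_1/t$, and hence $\langle x,c\rangle$ with rms error $|c|/t$, using $O(t)$ quantum or $O(t^2)$ classical queries.
\end{lemma}

\subsection{Algorithm 1: solving the optimality conditions}

Let $\Y$ be an $n\times m$ submatrix of $\X$, possibly with repeated rows and columns. For $z=(z',z'')\in\R^n\times\R^m$, put
\[
|z|^2=|z'|^2+|z''|^2,\qquad Bz=(-\Y z''/m,\ \Y^Tz'/n).
\]
In the corresponding inner product, $\langle z,Bz\rangle=0$ and $|Bz|\le|z|$. Let $J$ act on each coordinate by a known nondecreasing $1$-Lipschitz function, so that
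\begin{equation}
|J(s)-J(t)|^2\le\langle J(s)-J(t),s-t\rangle .
\label{eq:firm}
\end{equation}
Given $\rho>0$, we want to solve
\begin{equation}
z=J(-\rho Bz).
\label{eq:sys}
\end{equation}
Since $J^{-1}-I+\rho B$ is maximal monotone, Minty's theorem \cite{BC} gives a unique solution $z^*$. We say that $\hat z$ has \emph{residual} $e$ if $\hat z=J(-\rho B\hat z+e)$. In that case \eqref{eq:firm} gives $|\hat z-z^*|^2\le\langle\hat z-z^*,e\rangle$, so
\begin{equation}
|\hat z-z^*|\le|e|.
\label{eq:stab}
\end{equation}

The algorithm has a fixed parameter $\lambda\ge2$ and takes an accuracy $\xi\in(0,1]$. Put $\eta=1/(8\lambda)$, $\delta=\xi/(16\lambda)$ and $R=\lceil2\lambda\ln(1/\delta)\rceil+1$. The steps are as follows.

(1) If $\rho\le\xi/2$, return $J(0)$. Otherwise set $c=0$, perform steps (2)--(4) $R$ times, and return $c$.

(2) Apply Lemma~\ref{lem:ip} to every row and column with $t=\rho/\delta$. This gives $h=\rho Bc+e$ with $\rms(e)\le\delta|c|$.

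(3) Define $\tilde J_i(s)$ as the unique solution $d$ of the scalar equation $c_i+d=J_i(\lambda s-h_i-(\lambda-1)d)$. By \eqref{eq:firm}, increments satisfy $(\Delta d)^2\le\Delta d\,\Delta s$. Thus $\tilde J_i$ is nondecreasing and $1$-Lipschitz.

(4) Call the algorithm on $d=\tilde J(-(\rho/\lambda)Bd)$ with accuracy $\eta$, and add its output $\hat d$ to $c$.

\subsection{Query complexity of algorithm 1}

\begin{lemma}\label{lem:solver}
Fix $q>1$ in the quantum case and $q=2$ in the classical case. For a suitable constant $\lambda$, algorithm 1 makes $O((n+m)(\rho/\xi)^q\log(2/\xi))$ queries. Its output has a residual of rms at most $\xi|z^*|$.
\end{lemma}

\begin{proof}
We use induction on the depth of the recursion. If $\rho\le\xi/2$, the output $\hat z=J(0)$ has residual $\rho B\hat z$. By \eqref{eq:stab}, $|\hat z|\le2|z^*|$, which proves the claim.

Otherwise consider one round. Let $d$ solve the equation of step (4) exactly, and put $z^+=c+d$. Then $z^+=J(-\rho Bz^+-e-(\lambda-1)d)$. Apply \eqref{eq:firm} to $z^+$ and $z^*$, and write $d=(z^+-z^*)-(c-z^*)$. This gives
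\[
\lambda|z^+-z^*|\le|e|+(\lambda-1)|c-z^*|,\qquad\text{and so}\qquad |d|\le2|c-z^*|+|e|/\lambda .
\]
Let $r_t=\rms(c-z^*)$ after $t$ rounds. In the next round $\rms(e)\le\delta(r_t+|z^*|)$. By induction and \eqref{eq:stab}, $\rms(\hat d-d)\le\eta\rms(d)$. Therefore
\[
r_{t+1}\le\Big(1-\frac3{4\lambda}\Big)r_t+\frac{2\delta}\lambda(r_t+|z^*|)\le\Big(1-\frac1{2\lambda}\Big)r_t+\frac{2\delta}\lambda|z^*|.
\]
It follows that $r_{R-1}\le5\delta|z^*|$. In the last round, then, $\rms(e)\le2\delta|z^*|$ and $\rms(d)\le11\delta|z^*|$. If $\hat d$ has residual $e_1$ in that round, the output has residual $-e+\lambda e_1-(\lambda-1)\hat d$. Its rms is at most
\[
\big(2+11\lambda\eta+11\lambda(1+\eta)\big)\delta|z^*|\le16\lambda\delta|z^*|=\xi|z^*|.
\]

The number of queries satisfies
\[
Q(\rho,\xi)\le R\big[O((n+m)(\rho/\delta)^q)+Q(\rho/\lambda,\eta)\big].
\]
For $\xi=\eta$ we have $R=O(\lambda\log\lambda)$, so we can choose $\lambda$ with $R\le\lambda^q/2$. Induction gives $Q(\rho,\eta)=O((n+m)\rho^q)$. One more use of the recurrence gives the bound for general $\xi$.
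\end{proof}

\subsection{Algorithm 2: cross-validation with many folds}

Suppose first that the loss is smooth. Put $t_0=\sqrt\epsilon/4$, $\Lambda=\ln(\kappa/t_0)$ and $\xi=c_0\epsilon/\Lambda$, where $c_0$ is a small constant. Steps (1)--(2) estimate $P(t)$ for a given $t\le\kappa$.

(1) Sample $s=\lceil\kappa^2/\xi^2\rceil$ rows and $s$ columns independently and uniformly. Let $\Y$ be the resulting submatrix, and read the labels of its rows.

(2) Run algorithm 1 with $\rho=t$ and accuracy $\xi$. Take $J_i=\ell'(\cdot,y_i)$ on the rows and the identity on the columns. Output $\hat P(t)=\min\{1,|\hat z''|^2/2\}$.

(3) Estimate $F(0)$ from $O(1/\epsilon^2)$ random labels. Average $\hat P(t)$ over $O(\Lambda^2/\epsilon^2)$ independent runs, with $\ln t$ uniform on $[\ln t_0,\ln\kappa]$. Subtract $2\Lambda$ times this average from the estimate of $F(0)$ to get $\hat F$.

(4) Return $\hat F$ for $F(\kappa)$, and $\hat F-\hat P(\kappa)$ for $L(\kappa)$ and $E_K$.

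\subsection{Query complexity of algorithm 2}

With this choice of $J$, equation \eqref{eq:sys} is condition \eqref{eq:kkt} for the sampled data. Its solution therefore has norm at most $\sqrt2$. Let $(g,v)$ solve \eqref{eq:kkt} for the full data at parameter $t$, and let $(\tilde g,\tilde v)$ be its restriction to the sample.

The restriction has a residual whose coordinates are $t$ times the errors of sample means. The mean square of this residual is at most $t^2(|g|^2+|v|^2)/s\le2\xi^2$. Hence $\rms(\hat z''-\tilde v)=O(\xi)$ by \eqref{eq:stab} and Lemma~\ref{lem:solver}. Moreover $v_j^2\le2\kappa^2$ by \eqref{eq:kkt}, so $|\tilde v|^2$ has mean $|v|^2$ and variance at most $4\kappa^2/s\le4\xi^2$. Together these give
\[
\Ex|\hat P(t)-P(t)|=O(\xi).
\]

Since $P(t)\le t^2$, the range $t<t_0$ contributes at most $\epsilon/16$ to the first formula of Lemma~\ref{lem:basic}(a). By the inequalities of Chebyshev and Markov, suitable constants make the estimates of $F$ and $L$ correct within $\epsilon/2$ with probability $2/3$. Lemma~\ref{lem:basic}(b) covers $E_K$. The total cost is $\tilde O(\kappa^{2+q})\poly(1/\epsilon)$.

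For a Lipschitz loss, passing to $\ell_\mu$ changes $F$ and $L$ by $O(\sqrt\mu)$. The loss $\mu\ell_\mu$ is smooth. Its problem at parameter $\kappa/\sqrt\mu$ is $\mu$ times the problem for $\ell_\mu$ at $\kappa$, after rescaling $v$. We run the algorithm on it with $\mu=c_0\epsilon^2$ and accuracy $\mu\epsilon/2$. Taking $q=1+\gamma/2$ or $q=2$ proves Theorem~\ref{th:upper}(a).

\subsection{Algorithm 3: cross-validation with few folds}

Now let the loss be Lipschitz. Fix a fold $S_l$, set the losses of its rows to zero, and let $v_l$ be the resulting minimizer of \eqref{eq:norm}. A prediction is $\kappa\langle\x_i,v_l\rangle$, so we approximate $v_l$ to the accuracy $\zeta=c_0\epsilon/\kappa$, where $c_0$ is again a small constant.

(1) Replace $\ell$ by $\ell_\mu$ with $\mu=\zeta^2$. Sample $n=\lceil\kappa^2/\zeta^2\rceil$ rows, forming $\X_0$, and read their labels. Put
\[
Wg=-\kappa\X_0^Tg/n,\qquad H=\kappa^2\X_0\X_0^T/(nM).
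\]
The minimizer for the sampled rows is $Wg^*$, where $g^*=\ell'_\mu(-Hg^*)$ and labels are suppressed.

(2) Sample $O(n\log n)$ columns of $\X_0$, forming $\Y$. Define $\tilde W$ and $\tilde H$ from $\Y$ in the same way.

(3) Start from $g=0$ and repeat the following $\lceil\log_2(1/\zeta)\rceil$ times. Compute an estimate $h$ of $Hg$ by Lemma~\ref{lem:gram} below. Run algorithm 1 on $\Y$ with $\rho=\kappa/\zeta$ and $\xi=1/20$. Take $J$ to be the identity on the columns and
\[
J_i(s)=\zeta\big(\ell_\mu'(\zeta s-h_i,y_i)-g_i\big)
\]
on the rows. Replace $g$ by $g+\hat z'/\zeta$.

(4) Sample $O(\kappa^2/\epsilon^2)$ rows of $S_l$. Estimate each prediction $\kappa\langle\x_i,Wg\rangle$ with rms error $c_0\epsilon$, and average the original losses of these predictions.

The output of algorithm 1 lies in the range of $J$, so $g$ stays in $[-1,1]^n$. The next lemma is proved in appendix~\ref{app:est}.

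\begin{lemma}\label{lem:gram}
For known $g\in[-1,1]^n$, the vector $Hg$ can be estimated with rms error $O(\zeta^2(1+|Wg|))$, using $\tilde O(\kappa^3/\zeta^4)$ quantum or $O(\kappa^4/\zeta^6)$ classical queries.
\end{lemma}

\subsection{Query complexity of algorithm 3}

Smoothing moves $v_l$ by at most $\zeta$. At the smoothed minimizer, the gradient of the sampled objective has mean zero and mean square at most $\kappa^2/n$. Strong convexity gives $\rms(Wg^*-v_l)\le2\zeta$.

For a random column $x$ of $\X_0$, the matrix
\[
(H+\mu I)^{-1/2}(\kappa^2xx^T/n+\mu I)(H+\mu I)^{-1/2}
\]
is positive semidefinite, has mean $I$, and has norm at most $n+1$. By the matrix Chernoff bound \cite{Tropp}, the average of $O(n\log n)$ copies is within $1/4$ of $I$ with probability $0.99$. We condition on this event. It implies $\pm(H-\tilde H)\preceq(\tilde H+\mu I)/3$. Put $|f|_*^2=\mu|f|^2+|\tilde Wf|^2=\langle f,(\tilde H+\mu I)f\rangle$. Then also $|Wf|\le2|f|_*$ and $|g^*|_*\le2$.

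Consider one round, with $h=Hg+e$. The exact solution of its system is $z=(\zeta(g^+-g),\tilde W(g^+-g))$, where
\[
g^+=\ell_\mu'\big(-h-\tilde H(g^+-g)\big).
\]
Let $\Delta=g^+-g^*$. Since $\ell'_\mu$ is nondecreasing and $(1/\mu)$-Lipschitz,
\[
\mu|\Delta|^2\le\big\langle\Delta,\,-e-\tilde H\Delta-(H-\tilde H)(g-g^*)\big\rangle .
\]
Therefore $|\Delta|_*\le|e|/\zeta+|g-g^*|_*/3$.

If $\hat z$ has residual $e_1$, then $|\hat z-z|\le|e_1|$ and $|\hat z''-\tilde W\hat z'/\zeta|\le|e_1|$. So the new iterate is within $2|e_1|$ of $g^+$ in the norm $|\cdot|_*$. By Lemma~\ref{lem:solver}, this distance has conditional rms at most $|g^+-g|_*/10$. Let $r_t$ be the rms of $|g-g^*|_*$ after $t$ rounds. With Lemma~\ref{lem:gram} and $|Wg^*|\le\sqrt2$, we obtain
\[
r_{t+1}\le\Big(\frac{1.1}3+0.1\Big)r_t+O\big(\zeta(1+r_t)\big)\le\frac{r_t}2+O(\zeta).
\]
Thus $|Wg-v_l|=O(\zeta)$ at the end of step (3), with overall probability at least $0.9$. Every prediction is then correct within $O(c_0\epsilon)$.

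The true validation losses lie in $[0,1+\sqrt2\kappa]$, so the sample in step (4) is large enough. Each prediction is $\kappa^2$ times a mean of numbers in $[-1,1]$, each computable with two queries. Step (4) therefore costs $O(\kappa^6/\epsilon^4)$ even classically.

Algorithm 1 costs $\tilde O((\kappa^2/\epsilon)^{2+q})$ in total, where we take $q=4/3$ or $q=2$. The cost is dominated by Lemma~\ref{lem:gram}, which gives $\tilde O(\kappa^7/\epsilon^4)$ quantum or $\tilde O(\kappa^{10}/\epsilon^6)$ classical queries. Taking the median of $O(\log K)$ runs for each fold and averaging over the folds proves Theorem~\ref{th:upper}(b).

\subsection{The whole quantum algorithm for choosing $\alpha$}

Given candidates that are all at least $NM/\kappa^2$, we estimate $E_K$ for each by algorithm 2 or 3, reduce the failure probability by taking medians, and return the best. Its cross-validation error is within $2\epsilon$ of the minimum.

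For comparison, RR has $L(\kappa)=\frac12|(I+\kappa^2GG^T)^{-1}\mathbf y|^2$, where $G=\X/\sqrt{NM}$ has a block-encoding with $O(1)$ queries. The function $1/(1+\kappa^2x^2)$ has even polynomial approximations of degree $\tilde O(\kappa)$ on $[-1,1]$. Singular value transformation \cite{GSLW}, amplitude estimation and Lemma~\ref{lem:basic}(b) thus give $E_K$ with $\tilde O(\kappa/\epsilon)$ queries when $K\ge6\kappa^2/\epsilon$.

\section{Lower bounds}

\begin{theorem}\label{th:many}
Let $\ell$ be a nontrivial smooth or Lipschitz loss that is not quadratic. For every $\gamma>0$ there is an $\epsilon>0$ such that, for all large $\kappa$ and every $K\ge2$, estimating $E_K$ within $\epsilon$ requires $\kappa^{3-\gamma}$ quantum queries and $\kappa^{4-\gamma}$ classical queries in the worst case. The same holds for the leave-one-out error, for $F(\kappa)$ and for $L(\kappa)$.
\end{theorem}

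\begin{theorem}\label{th:few}
Suppose that $\ell(u,y)=a(1-u)_++b(u-1)_+$ for some label $y$, where $0<a\le1$ and $0\le b\le1$. There are $\epsilon_0,c>0$, depending only on $a$ and $b$, with the following property. For every $\gamma>0$, all large $\kappa$ and all $2\le K\le c\kappa^2$, estimating $E_K$ within $\epsilon_0$ requires $\kappa^{7-\gamma}$ quantum queries and $\kappa^{10-\gamma}$ classical queries in the worst case. The same holds for deciding which of $\alpha=NM/\kappa^2$ and $\alpha'=2NM/\epsilon_0^2$ has the smaller $E_K$, given that the two errors differ by more than $\epsilon_0$.
\end{theorem}

The hinge, absolute and quantile losses have this form for $y=1$.

\subsection{Hiding a bit in a convex problem}

The first lemma gives a bit that is expensive to find by queries, but is computed by a network of constant depth with bounded linear maps. We write $z_{<j}=(z_0,\dots,z_{j-1})$. The proof is in appendix~\ref{app:hide}.

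\begin{lemma}\label{lem:hide}
Let $\psi:\R\to\R$ be Lipschitz and not a polynomial, let $u\ne0$, and let $0<\gamma<1/2$. There are constants $D,\Gamma$ such that the following exist for all large $n$ and all $m\ge n$: two distributions $\mathcal D_\beta$, $\beta=\pm1$, of a sign matrix $Z$; a network
\[
\bar z_0=u\one\in\R^m,\qquad \bar z_j=\psi(A_j\bar z_{<j})\in\R^{n_j}\quad(1\le j\le D),
\]
with $n\le n_j\le\Gamma n$; and a fixed vector $o$ with $\norm o\le\Gamma/\sqrt n$. They have these properties.

(i) Only $A_1$ depends on $Z$, and each of its entries depends on at most one entry of $Z$. In every $A_j$, the entries in the columns of $z_0$ are at most $\Gamma/\sqrt m$ in absolute value. Also $\norm{A_j}\le\Gamma$ for $j\ge2$.

(ii) With probability at least $0.98$ under $\mathcal D_\beta$, we have $\norm{A_1}\le\Gamma$, $\norm{\bar z_j}\le\Gamma\sqrt n$ for all $j\ge1$, and $|o^T\bar z_D-\beta|\le1/4$.

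(iii) An algorithm making at most $n^{1-2\gamma}\sqrt m/\Gamma$ quantum queries to $Z$, or at most $n^{1-2\gamma}m/\Gamma$ classical queries, distinguishes $\mathcal D_1$ from $\mathcal D_{-1}$ with advantage $o(1)$.
\end{lemma}

The second lemma makes a convex problem run this network. Recall that $\prox_\phi(t)=\argmin_s\{\phi(s)+\norm{s-t}^2/2\}$. The proof is in appendix~\ref{app:convex}.

\begin{lemma}\label{lem:convex}
Let $\phi:\R\to\R$ be convex and not a polynomial of degree at most two. Then $\psi(t)=\prox_\phi(t)-t$ is $1$-Lipschitz and not a polynomial. Take the network of Lemma~\ref{lem:hide} for $\psi$, and a proper closed convex function $\chi$ with $\prox_\chi(0)=u\one$. Put $\nu_j=\nu^{D-j}$ and
\begin{equation}
\Phi(z)=\nu_0\chi(z_0)+\sum_{j=1}^D\nu_j\sum_{i=1}^{n_j}\phi\big((A_jz_{<j}+z_j)_i\big)+\frac12\sum_{j=0}^D\nu_j\norm{z_j}^2 .
\label{eq:Phi}
\end{equation}
If the integer $\nu$ is large enough in terms of $D$ and $\Gamma$, then on the event (ii) the minimizer of $\Phi$ satisfies $|o^Tz_D-\beta|\le1/2$.
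\end{lemma}

We also use two elementary facts. First, multiplying all rows by $s$ and the hyperparameter by $s^2$ leaves all predictions unchanged. Second, $O(d)$ vectors of norm at most $r$ in $\R^d$ can be rotated together so that all their entries are $O(r\sqrt{\ln d/d})$. A random rotation does this, by concentration on the sphere and a union bound. It preserves the penalty, and we call it \emph{flattening}. We flatten only columns that do not depend on $Z$, so a query to the data is simulated by two queries to $Z$.

\subsection{Proof of theorem \ref{th:many}}

Choose labels for which $\phi=\ell(\cdot,y)$ is not quadratic and $\phi_1=\ell(\cdot,y')$ is not minimized at $0$. Let $m=n=\lfloor(\kappa/\ln\kappa)^2\rfloor$ and $\chi(z_0)=n\phi_1(\mean z_0)$. Then $\prox_\chi(0)=u\one$ with $u=\prox_{\phi_1}(0)\ne0$, so Lemma~\ref{lem:convex} applies. We work on the event (ii).

(1) \emph{The data.} In the coordinates $w_j=\sqrt{\nu_j}z_j$, we have
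\[
\Phi=\sum_i\ell(\mathbf r_i^Tw,y_i)+\tfrac12\norm w^2,
\]
where the integer weights become repeated rows. There are $\Theta(n)$ rows and columns. Let $w^*$ be the minimizer and $\Phi^*$ the minimum. Write $o^Tz_D=p^Tw$, so that $\norm p\le\Gamma/\sqrt n$. After flattening the columns outside $w_0$, all entries of the $\mathbf r_i$ and of $p$ are $O(\sqrt{\ln n/n})$.

(2) \emph{Two optimal values reveal $\beta$.} Fix $\sigma$ with $c_1=(\phi_1(0)-\phi_1(2\sigma))/4>0$. By convexity, $\phi_1(\sigma t)\le\phi_1(0)-c_1$ for $t\in[1/2,3/2]$, and $\phi_1(\sigma t)\ge\phi_1(0)$ for $t\le0$. Form a second data set by adding $n_*=\lfloor n/(8\Gamma^2)\rfloor$ copies of the row $\sigma p$ with label $y'$. Let $\Phi^{**}$ be its minimum.

If $\beta=1$, evaluating at $w^*$ gives $\Phi^{**}-\Phi^*\le n_*(\phi_1(0)-c_1)$. Now let $\beta=-1$. If $p^Tw\le0$, the new rows cost at least $n_*\phi_1(0)$. If $p^Tw>0$, strong convexity gives
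\[
\Phi(w)-\Phi^*\ge\tfrac12\norm{w-w^*}^2\ge\frac1{8\norm p^2}\ge n_*\phi_1(0).
\]
So $\Phi^{**}-\Phi^*\ge n_*\phi_1(0)$. The two cases are separated by $c_1n_*=\Omega(n)$.

Multiply the rows of either data set, of size $N\times M$, by $\sqrt{2NM}/\kappa$. The entries become $O(\sqrt{n\ln n}/\kappa)=o(1)$, so the resulting matrix $\X$ is a valid input. Its minimum is $NF(\kappa/\sqrt2)$. Hence estimates of $F(\kappa/\sqrt2)$ for the two data sets, within a small constant, determine $\beta$.

(3) \emph{Cross-validation errors reveal these values.} For $0\le s\le1$, stack $K$ copies of $s\X$ and its labels, one in each fold. At parameter $\kappa$, the stacked data have
\[
E_K=L\big(s\kappa\sqrt{1-1/K}\big),
\]
where $L$ refers to $\X$. This covers every argument in $[0,\kappa/\sqrt2]$. Since $L$ is monotone with values in $[0,1]$, Lemma~\ref{lem:basic}(a) gives $F(\kappa/\sqrt2)$ within $2\epsilon$ from $\lceil1/\epsilon\rceil$ such estimates. For the leave-one-out error, stack enough copies and use Lemma~\ref{lem:basic}(b). For $F$ and $L$, use $s\X$ itself.

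Thus, for a small constant $\epsilon$, a constant number of runs of the estimator finds $\beta$ with probability $0.9$. By Lemma~\ref{lem:hide}(iii), it needs $\Omega(n^{3/2-2\gamma})\ge\kappa^{3-5\gamma}$ quantum or $\Omega(n^{2-2\gamma})\ge\kappa^{4-5\gamma}$ classical queries. Since $\gamma$ is arbitrary, the theorem follows. \qed

\subsection{Proof of theorem \ref{th:few}}

All rows will have the label $y$, and we write $\ell(u)=\phi(u-1)$ with $\phi(t)=a(-t)_++bt_+$. Since $\phi$ is positively homogeneous, the network can run at a very small scale around the kink. This leaves room for a width of about $\kappa^4$. Put
\[
n=\lfloor(\kappa/\ln\kappa)^4\rfloor,\qquad m\in[n^{3/2},2n^{3/2})\text{ a power of two},\qquad \zeta^2=\frac{an}{2m},
\]
so that $\zeta=\Theta(n^{-1/4})$. Take the network for $\phi$ with $u=1$, and work on the event (ii).

(1) \emph{The base rows.} With $t=\mean z_0$, let
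\[
\Psi(z)=\nu_0n\,\ell(t)+\sum_{j\ge1}\nu_j\sum_i\ell\big(t+\zeta^2(A_jz_{<j}+z_j)_i\big)+\frac{\zeta^2}2\sum_{j\ge0}\nu_j\norm{z_j}^2 .
\]
We claim that the minimizer has $t=1$. When $z_0$ moves along $\one$, the first and last terms vary as $\nu_0n(\ell(t)+at^2/4)$. This has slope at most $-a\nu_0n/2$ for $t<1$ and at least $a\nu_0n/2$ for $t>1$. Moreover,
\begin{equation}
\zeta^2\norm{A_j(\one,0,\dots,0)}_1\le\zeta^2\Gamma\sqrt{n_jm}=o(n).
\label{eq:small}
\end{equation}
So the slope of the middle term is at most $\sum_{j\ge1}2\Gamma n\nu_j\le4\Gamma\nu_0n/\nu$ in absolute value. The claim follows for $\nu>8\Gamma/a$.

On the hyperplane $t=1$ we have $\Psi=\zeta^2\Phi$, where $\chi$ in \eqref{eq:Phi} is zero on this hyperplane and infinite elsewhere. Lemma~\ref{lem:convex} therefore applies. The point $(\one,0,\dots,0)$ has the least penalty on the hyperplane. Comparing with it and using \eqref{eq:small}, we see that the total loss at the minimizer is $o(n)$.

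In the coordinates $w_j=\zeta\sqrt{\nu_j}z_j$, we have $\Psi=\sum_{i=1}^{N_0}\ell(\mathbf r_i^Tw)+\frac12\norm w^2$ with $N_0=\Theta(n)$. Define $p$ by $p^Tw=2(t-o^Tz_D)$. At the minimizer $w^*$,
\begin{equation}
|p^Tw^*|\le1\ \text{ if }\beta=1,\qquad 3\le p^Tw^*\le5\ \text{ if }\beta=-1.
\label{eq:probe}
\end{equation}
In the columns of $w_0$, the entries of the $\mathbf r_i$ and of $p$ are $O(1/(m\zeta)+\zeta/\sqrt m)=O(\zeta/\sqrt m)$. Their remaining parts have norm $O(\zeta+1/(\zeta\sqrt n))=O(\zeta)$. Pad these parts to $m$ columns and flatten them. All entries are now $O(\zeta\sqrt{\ln m/m})$.

(2) \emph{The folds.} Add $m$ further columns, with parameters $w'$. Let $\mathbf h_1,\dots,\mathbf h_K$ be orthonormal rows of a Hadamard matrix, with entries $\pm1/\sqrt m$, and put $t_k=\sqrt{K/N_0}\,\mathbf h_k^Tw'$. Let $h=\lceil(14b+1)/a\rceil$. Fold $k$ consists of the $N_0$ base rows, $hN_0$ rows with prediction $t_k$, and $N_0$ rows with each of the predictions $7t_k\pm p^Tw$. Thus $N=K(h+3)N_0$ and $M=3m$. Use the hyperparameter $K-1$.

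To obtain $\alpha=NM/\kappa^2$, multiply all rows by
\[
\frac1\kappa\sqrt{\frac{NM}{K-1}}\le\frac{\sqrt{6(h+3)N_0m}}\kappa .
\]
The entries in the columns of $w$ become $O(\zeta\sqrt{n\ln m}/\kappa)=o(1)$. Those in the columns of $w'$ are at most $7\sqrt{6(h+3)K}/\kappa$. The input is therefore valid for $K\le c\kappa^2$, where $c=1/(294(h+3))$.

(3) \emph{The fitted models.} Without fold $l$, the objective is
\[
(K-1)\Psi(w)+N_0\sum_{k\ne l}\big[h\ell(t_k)+\ell(7t_k+p^Tw)+\ell(7t_k-p^Tw)\big]+\frac{K-1}2\norm{w'}^2 .
\]
Consider the point with $w=w^*$, $t_l=0$, $t_k=1$ for $k\ne l$, and $w'$ in the span of the $\mathbf h_k$. By \eqref{eq:probe}, both predictions $7\pm p^Tw^*$ exceed $1$. Their losses have the same slope $b$, so their gradients in $w$ cancel. The optimality condition for $t_k$ is
\[
0\in h[-a,b]+14b+\frac{K-1}K,
\]
which holds by the choice of $h$. This point is therefore the minimizer.

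(4) \emph{The validation error.} On the held-out fold $t_l=0$. Since $\ell(s)+\ell(-s)=2a+(a+b)(|s|-1)_+$, we get
\[
E_K=\frac{(h+2)a+(a+b)(|p^Tw^*|-1)_+}{h+3}+o(1).
\]
Put $\epsilon_0=a/(3(h+3))$. By \eqref{eq:probe}, $E_K\le a-3\epsilon_0+o(1)$ if $\beta=1$, and $E_K\ge a+3\epsilon_0$ if $\beta=-1$. At $\alpha'$, every prediction is at most $\epsilon_0$ in absolute value, so the error is within $\epsilon_0$ of $\ell(0)=a$.

Either task in the theorem therefore reveals $\beta$. By Lemma~\ref{lem:hide}(iii), it needs $\Omega(n^{7/4-2\gamma})\ge\kappa^{7-9\gamma}$ quantum or $\Omega(n^{5/2-2\gamma})\ge\kappa^{10-9\gamma}$ classical queries. Since $\gamma$ is arbitrary and $\epsilon_0,c$ do not depend on it, the theorem follows. \qed

\section{Conclusions}

We have shown that quantum cross-validation extends beyond RR, and have found its worst-case query exponents in two regimes. With many folds and small constant error, every nontrivial non-quadratic smooth or Lipschitz loss has quantum exponent $3$ against classical exponent $4$, in the limit $\epsilon\to0$. With a fixed number of prescribed folds, the hinge, absolute and quantile losses have $7$ against $10$. The optimal exponents are reached by algorithms that keep the model in classical memory and use only amplitude estimation.

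Two questions remain. For logistic regression with a fixed number of folds, our results place the quantum exponent between $3$ and $7$. For the SVM with $1\ll K\ll\kappa^2$, we do not know how much of the factor $K$ in Theorem~\ref{th:upper}(b) is needed.

\appendices

\section{Proof of lemma \ref{lem:basic}}
\label{app:basic}

(a) With $\omega=\kappa v$, we have $F(\kappa)=\min_\omega\{\mathcal L(\omega)+|\omega|^2/(2\kappa^2)\}$, where the average loss $\mathcal L$ does not depend on $\kappa$. The minimizer is unique, so the envelope theorem gives $\kappa F'(\kappa)=-2P(\kappa)$. All predictions are at most $\sqrt2\kappa$ in absolute value, so $F$ is continuous at $0$. This proves the first formula. Next,
\[
tF(\kappa\sqrt t)=\min_\omega\{t\mathcal L(\omega)+|\omega|^2/(2\kappa^2)\}
\]
is concave in $t$, vanishes at $0$, and has derivative $L(\kappa\sqrt t)$. This proves the second formula and the monotonicity.

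(b) At the full minimizer $v$, the objective without fold $l$ has the subgradient $-(\kappa/N)\sum_{i\in S_l}g_i\x_i$. Its norm is at most $\kappa|g_{S_l}|/K$. By strong convexity, the same bound holds for $|v_l-v|$. So the vector $\delta$ of differences between held-out and fitted predictions satisfies $|\delta|\le\kappa^2|g|/K\le\sqrt2\kappa^2/K$. The average loss changes by at most $|\delta|$ in the Lipschitz case, and by at most $|g||\delta|+|\delta|^2/2$ in the smooth case. Both are at most $3\kappa^2/K$. \qed

\section{Proofs of lemmas \ref{lem:ip} and \ref{lem:gram}}
\label{app:est}

1. \emph{Inner products.} Pick $j$ with probability $|c_j|/\norm c_1$, and accept with probability $(1+x_j\operatorname{sgn}c_j)/2$. The acceptance probability is $(1+x^Tc/\norm c_1)/2$. Classically, we average $O(t^2)$ trials. Amplitude estimation with $O(t)$ queries has error greater than $s/t$ with probability $O(1/s)$ \cite[Theorem 12]{BHMT}. For the median of five runs this probability is $O(1/s^3)$, so the rms error is $O(1/t)$. Rescaling $t$ proves Lemma~\ref{lem:ip}. \qed

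2. \emph{Products with $H$.} Put $v=Wg$, so that $(Hg)_i=-\kappa\langle\x_i,v\rangle$. Let $m=\lceil\kappa^2/\zeta^4\rceil$. Classically, we read $m$ random columns of $\X_0$ and use sample means. This costs $nm$ queries and has rms error at most $\kappa|v|/\sqrt m$.

In the quantum case, let $Y_j^{(k)}$ be the estimate of $v_j$ with rms error $2^{-k}$ given by Lemma~\ref{lem:ip}. It costs $O(2^k\kappa)$ queries. Put $Y_j^{(-1)}=0$ and $k_0=\lceil\log_2(\kappa/\zeta^2)\rceil$. For each $0\le k\le k_0$, draw a list $C_k$ of $m_k=\lceil m2^{-k}\rceil$ independent uniform columns. With fresh estimates for each draw, form
\[
c=\sum_{k=0}^{k_0}\frac1{m_k}\sum_{j\in C_k}\big(Y_j^{(k)}-Y_j^{(k-1)}\big)\mathbf e_j\in\R^M,
\]
where $\mathbf e_j$ is a standard basis vector. This costs $O(k_0m\kappa)$ queries.

The expectations telescope, so $\Ex\,\x_i^Tc$ is within $2^{-k_0}\le\zeta^2/\kappa$ of $\langle\x_i,v\rangle$. The variance of $\x_i^Tc$ is at most
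\[
\frac{(1+|v|)^2}m+\sum_{k\ge1}\frac{9\cdot4^{-k}}{m2^{-k}}=O\Big(\frac{(1+|v|)^2}m\Big).
\]
Also $\rms(\norm c_1)\le|v|+4$. Finally, estimate each of the $n$ numbers $\x_i^Tc$ by Lemma~\ref{lem:ip} with $t=\kappa/\zeta^2$, and multiply by $-\kappa$. This costs $O(n\kappa/\zeta^2)=O(\kappa^3/\zeta^4)$. Each of the three errors is $O(\zeta^2(1+|v|))$. \qed

\section{Proof of lemma \ref{lem:hide}}
\label{app:hide}

By rescaling the columns of $z_0$, we may take $u=1$. Put $k=\lceil6/\gamma\rceil$ and $D=\lceil1/\gamma\rceil+1$. We use two known facts.

(F1) For continuous non-polynomial $\psi$, the span of the functions $t\mapsto\psi(pt+q)$ is dense in the continuous functions on any compact interval \cite{LLPS}. Hence a finite combination of them can take any prescribed values on a finite set.

(F2) If a finite sum $G(t)=\sum_jc_j\ee^{\mathrm i\omega_jt}$ has real frequencies $|\omega_j|\le\omega$, then $|G(t)|\le\ee^{\omega|\mathrm{Im}\,t|}\sup_\R|G|$ for all complex $t$. This is the Phragm\'en--Lindel\"of principle \cite[Chapter 6]{Boas}.

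\medskip
1. \emph{One encoding stage.} A stage has constants $\theta\in(0,1]$ and $R\in\mathbb N$. It maps $c\in\{\pm1\}^d$, where $n\le d=O(n)$, to a random $c'\in\{\pm1\}^{d'}$, where $d'=Rkd$. Fix a $d'\times kd$ matrix $V$ with entries $\pm(kd)^{-1/2}$ such that
\begin{equation}
\norm{V^TV/R-I}\le C/\sqrt R,\qquad |\omega^TV\sigma|\le\Lambda(T,s):=2\sqrt{\frac{Ts(T+s)\ln(2d')}{kd}}.
\label{eq:V}
\end{equation}
Here $C$ is an absolute constant. The second bound is required for all vectors $\omega,\sigma$ with entries in $\{0,\pm1\}$ that have $T$ and $s$ nonzero entries, respectively.

A random sign matrix has the first property with probability $1-o(1)$ \cite[Theorem 4.6.1]{Ver}. By Hoeffding's inequality, the second fails for a given pair with probability at most $2(2d')^{-2(T+s)}$. There are at most $(2d')^{T+s}$ such pairs, so a union bound shows that $V$ exists. We take $R\ge C^2$, so that $\norm V^2\le2R$.

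The stage first draws $\xi\in\{\pm1\}^{kd}$, in $d$ blocks of length $k$, uniformly subject to block $i$ having product $c_i$. It then draws the $c'_j$ independently with means $\sin(\theta(V\xi)_j)$.

\medskip
2. \emph{Decoding a stage.} The map $x\mapsto V^Tx/(\theta R)$ has norm at most $\sqrt2/\theta$ in the normalized norms. Given $c$, any six coordinates of $\xi$ are independent uniform signs, so $\Ex(V\xi)_j^6\le15$. Split $c'$ into $\theta V\xi$, the remainder $\sin(\theta V\xi)-\theta V\xi$, and noise that is centred and independent given $\xi$. Using $|\sin x-x|\le|x|^3/6$, we obtain
\[
\rms\Big(\frac{V^Tc'}{\theta R}-\xi\Big)\le\frac C{\sqrt R}+\theta^2+\frac1{\theta\sqrt R}.
\]
By (F1), fix a combination $\pi$ with $\pi(k-2j)=(-1)^j$ for $0\le j\le k$. It is Lipschitz, and it maps the sum of $k$ signs to their product. The decoder applies $V^T/(\theta R)$, sums each block, and applies $\pi$. Its Lipschitz constant in the normalized norms is $O(1/\theta)$. Choosing first $\theta$ and then $R$ makes its rms error smaller than any given constant, uniformly in $c$.

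\medskip
3. \emph{The distributions and the network.} Start from $\beta\one\in\{\pm1\}^n$ and apply $D-1$ stages, obtaining $c\in\{\pm1\}^{n'}$. In a last stage, draw $Z\in\{\pm1\}^{n'\times m}$ with independent entries of mean $\Ex Z_{ij}=\tau c_i$. Here $\tau=\tau_0/\sqrt m$ and $\tau_0\ge1$ is a constant. Then
\[
\rms\big(Z\one/(m\tau)-c\big)\le1/\tau_0 .
\]
The decoder of this stage applies to $Z\one/(m\tau)$ a combination from (F1) that fixes $\pm1$.

Choose the constants of the stages in the order of encoding. Make the error of each stage, multiplied by the Lipschitz constants of all earlier decoders, at most $1/(100D)$. Then all lengths are $\Theta(n)$, and the composed decoder recovers $\beta\one$ with rms error at most $1/100$. The mean of its output is within $1/4$ of $\beta$ with probability at least $0.998$.

The composed decoder is a network of the required form. Layer $j$ lists the values of $\psi$ used by the $j$th decoder to be applied. The outer coefficients of each combination are absorbed into the next matrix or into $o$. We replace $Z\one$ by $Zz_0$, and each constant offset $q$ by $q\mean z_0$. Property (i) and the bound on $o$ follow.

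Given $c$, the matrix $Z-\tau c\one^T$ has independent bounded centred entries. Its norm is thus $O(\sqrt{n'}+\sqrt m)$ with probability $1-o(1)$ \cite[Theorem 4.4.5]{Ver}. This gives $\norm Z/(m\tau)=O(1)$ and $\norm{A_1}=O(1)$. By Markov's inequality, $\norm{Z\one}/(m\tau)=O(\sqrt n)$ with probability $0.99$, and then $\norm{\bar z_j}=O(\sqrt n)$ for all $j\ge1$. This proves (ii).

\medskip
4. \emph{Few queries give low degree in $c$.} Fix an algorithm with $Q$ queries. Its acceptance probability is a multilinear polynomial in $Z$. Let $G_c(t)$ be its expectation when the entries are independent with $\Ex Z_{ij}=tc_i$. Then $G_c(t)=\sum_jt^jp_j(c)$, where $p_j$ has degree at most $j$.

For a quantum algorithm, $G_c$ has degree at most $2Q$ \cite{BBCMW} and is bounded by $1$ on $[-1,1]$. Every complex $t$ equals $\sin s$ for some $s$, and $|\mathrm{Im}\,s|\le|\sin s|$. Applying (F2) to $G_c(\sin s)$ gives $|G_c(t)|\le\ee^{2Q|t|}$. Cauchy's estimate yields $|p_j(c)|\le(2\ee Q/j)^j$.

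For a decision tree, which we may assume never repeats a query, summing over the leaves gives
\[
|G_c(t)|\le\Big(\frac{|1+t|+|1-t|}2\Big)^Q\le\ee^{Q|t|^2/2}.
\]
The same bound holds for mixtures of trees, so $|p_j(c)|\le(\ee Q/j)^{j/2}$.

Take $\Gamma\ge4\ee\tau_0^2$. Under either hypothesis of (iii), $\tau^j|p_j(c)|\le2^{-j}$ for $j>n^{1-2\gamma}$. So $G_c(\tau)$ is uniformly within $o(1)$ of a polynomial in $c$ of degree at most $n^{1-2\gamma}$.

\medskip
5. \emph{Each stage lowers the degree.} Let $f:\{\pm1\}^{d'}\to[-2,2]$ have degree at most $T\le n^{1-2\gamma}$, and put $h(c)=\Ex[f(c')\mid c]$. We claim that $h$ is uniformly within $O(1/n)$ of a polynomial of degree at most $Tn^{-\gamma}$.

Extend $f$ multilinearly and put $G(\xi)=f(\sin(\theta V\xi))$. Then $|G|\le2$ on $\R^{kd}$. Also, $G$ is a combination of the functions $\ee^{\mathrm i\theta\omega^TV\xi}$, where $\omega\in\{0,\pm1\}^{d'}$ has at most $T$ nonzero entries.

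Let $S$ be a set of $s$ coordinates, and let $v$ be a real vector supported on $S$ with $\norm v_\infty\le r$. By \eqref{eq:V} and convexity, $|\omega^TVv|\le r\Lambda(T,s)$. For real $\xi$, (F2) therefore gives $|G(\xi+\mathrm iv)|\le2\ee^{r\Lambda(T,s)}$. Apply Cauchy's estimate on the polydisc of radius $r=s/\Lambda(T,s)$ in the coordinates of $S$. For all real $\xi$, we obtain
\begin{equation}
\Big|\Big(\prod_{i\in S}\partial_i\Big)G(\xi)\Big|\le2\Big(\frac{\ee\Lambda(T,s)}s\Big)^s .
\label{eq:cauchy}
\end{equation}
The Fourier coefficient $\hat G(S)$ of $G$ on $\{\pm1\}^{kd}$ is the average of this derivative over $[-1,1]^S\times\{\pm1\}^{S^c}$. It therefore obeys the same bound.

Averaging over $\xi$ given $c$ kills every monomial that is not a product of whole blocks. Hence $\hat h(I)=\hat G(S)$, where $S$ is the union of the blocks in $I$ and $s=k|I|$. If $|I|>Tn^{-\gamma}$, then for large $n$,
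\[
\frac{\ee\Lambda(T,s)}s=2\ee\sqrt{\frac{T(1+T/s)\ln(2d')}{kd}}=O\big(n^{-\gamma/2}\sqrt{\ln n}\big)\le n^{-\gamma/3}.
\]
Since $k\ge6/\gamma$, \eqref{eq:cauchy} gives $|\hat h(I)|\le2n^{-2|I|}$. The absolute values of all these coefficients sum to at most $2\sum_{j\ge1}d^jn^{-2j}=O(1/n)$. This proves the claim.

Apply the claim to the $D-1$ stages in reverse order, starting from the polynomial of part 4. Each polynomial is within $o(1)$ of an acceptance probability, so it is bounded by $2$. The final degree is at most $n^{1-2\gamma-(D-1)\gamma}<1$. Thus the acceptance probability is within $o(1)$ of a constant that does not depend on $\beta$. This proves (iii). \qed

\section{Proof of lemma \ref{lem:convex}}
\label{app:convex}

The map $\prox_\phi$ is nondecreasing and $1$-Lipschitz, so $\psi$ is $1$-Lipschitz. If $\psi$ were a polynomial, it would be affine, and so would $\prox_\phi$. Now $\prox_\phi$ is onto, because $\phi$ has a subgradient at every point. Its inverse $I+\partial\phi$ would then be affine, making $\phi$ quadratic.

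Let $z$ minimize $\Phi$, and let $A_{l,j}$ denote the columns of $A_l$ that act on $z_j$. There are subgradients $g_j\in\partial\phi(A_jz_{<j}+z_j)$, $j\ge1$, such that
\[
g_j+z_j=e_j\quad(j\ge1),\qquad e_0-z_0\in\partial\chi(z_0),\qquad\text{where } e_j=-\sum_{l>j}\nu^{j-l}A_{l,j}^Tg_l .
\]
Equivalently, $z_0=\prox_\chi(e_0)$ and $A_jz_{<j}+z_j=\prox_\phi(A_jz_{<j}+e_j)$. Proximal maps are $1$-Lipschitz, so
\[
\norm{z_0-\bar z_0}\le\norm{e_0},\qquad \norm{z_j-\bar z_j}\le\norm{e_j}+\Gamma\norm{z_{<j}-\bar z_{<j}}.
\]
Let $G=\max_{j\ge1}\norm{g_j}$. For $\nu\ge2$ we have $\norm{e_j}\le2\Gamma G/\nu$. Hence $\norm{z-\bar z}\le C_1G/\nu$, where $C_1$ depends only on $D$ and $\Gamma$. From $g_j=e_j-z_j$ we get
\[
G\le\Gamma\sqrt n+(C_1+2\Gamma)G/\nu .
\]
For large $\nu$ this gives $G\le2\Gamma\sqrt n$, and so $|o^T(z_D-\bar z_D)|\le2C_1\Gamma^2/\nu\le1/4$. Together with (ii), this proves the lemma. \qed

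\end{document}
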